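# Recovering the Data from Robust Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Dantzig Selector sees its $M\times N$ data matrix only through robust inner products, which discard the $k$ largest coordinate products. We ask how much of the data these numbers retain. Ordinary inner products retain the data up to a rotation. We show that robust ones can retain every entry, including the irrelevant features, up to the order and signs of the rows.

We work in a fully random union-of-subspaces model with Gaussian bases and Gaussian irrelevant features of the same scale. For $1\le k\le M/2$, bounded sampling density and $N\le e^{\sqrt M}$, the threshold for this identifiability is, up to logarithmic factors,
$$N=M^{(1+\sqrt{1+\beta^2})/2},\qquad\text{where } k=M^{1-\beta}.$$
When $k/M$ is below a small constant and the number of subspaces exceeds a polynomial in $M/\varepsilon$, a polynomial-time algorithm recovers every entry to accuracy $\varepsilon$.

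## 1 Introduction

Qu and Xu [1] cluster points that lie in a union of subspaces after irrelevant features have been appended to them. Their method replaces each inner product by the robust inner product of Chen, Caramanis and Mannor [2]. Its analysis treats the resulting robust Gram matrix as the clean Gram matrix plus a small error.

This suggests that the robust Gram matrix is a slightly degraded Gram matrix from which the irrelevant features have been removed. We ask whether that is so: *which data matrices have the same robust Gram matrix?*

The ordinary Gram matrix cannot distinguish $X$ from $QX$ for orthogonal $Q$, however many points there are. Trimming breaks this symmetry. In our random model, with enough points, discarding a single product from each inner product makes the whole data matrix identifiable. The observer is not told which products were discarded. We give a deterministic condition for generic data, the threshold in the random model, and a reconstruction algorithm.

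**Related work.** The analyses in [1, 2] bound the effect of trimming. We know of no earlier work on inverting it. The closest results come from rigidity theory, which Singer and Cucuringu [3] applied to Gram matrices.

Tanigawa [4] showed that a generic framework is globally rigid if it is rigid after deleting any one vertex. Jackson, Jordán and Tanigawa [5] proved the analogue for Gram matrices, where uniqueness is up to rotation. Gortler, Theran and Thurston [6] treated unlabeled distances by comparing the dimensions of measurement varieties. Dewar [7] proved a vertex-deletion criterion for $\ell_\infty$ distances, where each measurement comes from one unknown coordinate.

We borrow vertex deletion and the dimension comparison. Here each measurement is a bilinear sum over an unknown set of coordinates, and these theorems do not apply. Our algorithm combines two standard tools, spectral approximation of integral operators [8] and fourth-moment independent component analysis [9]. The new step is to show that trimming always creates the fourth-moment asymmetry they need, in the range of $k$ that we consider.

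## 2 Problem Setup

Let $1\le k\le M/2$. For $x,y\in\mathbb R^M$, let $\sigma(x,y)$ index the $k$ largest of the numbers $|x_ry_r|$, with ties broken arbitrarily. These features are *trimmed*, and the others are *kept*. The robust inner product is
$$h(x,y)=\sum_{r\notin\sigma(x,y)}x_ry_r .$$
For $X\in\mathbb R^{M\times N}$ with columns $x_j$, the robust Gram matrix is $H(X)=(h(x_i,x_j))_{i,j}$.

In the absence of ties, $H(PX)=H(X)$ for every signed permutation matrix $P$. We call $X$ **identifiable** if every $X'\in\mathbb R^{M\times N}$ with $H(X')=H(X)$ has the form $PX$.

**Table 1: Symbols and notation**

| Symbol | Meaning |
|---|---|
| $D,\ D_1,\ M=D+D_1$ | Numbers of true, irrelevant and all features |
| $L,\ d$ | Number and dimension of the subspaces |
| $n=\rho d,\ N=Ln$ | Points per subspace, and in total |
| $X_A$ | The $D$ rows of true features |
| $\ell,\ \Lambda$ | $\log(M/k)$ and $\log(MN)$ |
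| $g,g'$ | Independent $N(0,1)$ variables |
| $c,C$ | Positive absolute constants, which may change |

## 3 Main Results

### 3.1 Deterministic Model

A matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. A random matrix with a density is almost surely generic. A column is *quiet for $r$* if feature $r$ is kept in every pair of distinct columns that contains it. A pair of columns *separates* $r$ and $s$ if exactly one of these two features is trimmed in it.

**Theorem 1.** Let $X$ be generic. Suppose its columns can be partitioned into groups $V_1,\dots,V_M$ such that:

1. for all $r,s$, including $r=s$, the group $V_r$ contains four columns that are quiet for both $r$ and $s$;
2. for all $r\ne s$, two disjoint pairs in $V_r\times V_s$ separate $r$ and $s$.

Then $X$ is identifiable, even from the off-diagonal entries of $H(X)$.

**Remark 1.** Some condition is needed. If the same $k$ features are trimmed in every pair, then $H(X)$ is the ordinary Gram matrix of the remaining features.

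### 3.2 Random Model

Let $1\le d\le D$, $n\ge d$ and $0\le D_1\le D$. Each subspace has a basis $G_l\in\mathbb R^{D\times d}$ with independent $N(0,1)$ entries. Each of its $n$ points has true features $G_la_j$, with $a_j$ uniform on the unit sphere of $\mathbb R^d$, and $D_1$ irrelevant features that are independent $N(0,1)$. All these choices are independent.

This is the fully random model with Gaussian bases, as in [10], in place of orthonormal ones. The case $d=n=1$ is a matrix of independent Gaussians.

Define $N_*$ by
$$\log N_*=\tfrac12\Big(\log M+\sqrt{\log^2M+\ell^2}\Big),\qquad\text{so that}\qquad \exp\Big(-\frac{\ell^2}{4\log N_*}\Big)=\frac M{N_*}. \tag{1}$$
Note that $M\le N_*\le M^{1.21}$.

**Theorem 2.** In the random model, let $1\le k\le M/2$ and $N\le e^{\sqrt M}$. The following hold with probability $1-o(1)$ as $M\to\infty$, uniformly in the other parameters.

(a) If $N\ge \rho N_*\Lambda^4$, then $X$ is identifiable.

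(b) If $N\le N_*/(\rho^2\log^2M)$, then $X$ is not identifiable. In fact, a positive-dimensional family of matrices, obtained by rotating the true features, has the same robust Gram matrix.

**Remark 2.** For bounded $\rho$ and $k=1$, the threshold is $M^{(1+\sqrt2)/2}\approx M^{1.207}$ up to logarithmic factors. For $k$ proportional to $M$, it is $M$.

The exponent has a simple source. A trimmed product is at least about $\ell$, and the largest entry of a row is about $\sqrt{2\log N}$. So only about $N\exp(-\ell^2/4\log N)$ entries of a row are ever trimmed. Fixing a rotation takes about $M$ constraints per row.

**Theorem 3.** There are absolute constants $c_0,C_0>0$ with the following property. In the random model, let $1\le k\le c_0M$, $0<\varepsilon<1$, $L\ge(M/\varepsilon)^{C_0}$ and $N\le e^{\sqrt M}$. A randomized algorithm, given $H(X)$, $M$ and $\varepsilon$, runs in time $N\cdot\mathrm{poly}(M/\varepsilon)$ and outputs $\hat X$. With probability $1-O(1/M)$,
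$$\max_{r,j}|\hat X_{rj}-(PX)_{rj}|\le\varepsilon$$
for some signed permutation $P$. This remains true if each entry of $H(X)$ is perturbed by at most $(\varepsilon/M)^{C_0}$.

**Remark 3.** Take $d=n=1$, and read rows as individuals and columns as variables. Then $H(X)$ is a pairwise trimmed second-moment matrix. Under the assumptions of Theorem 3, publishing it permits a reconstruction attack, in the spirit of [11], on every record up to its sign. The ordinary second-moment matrix reveals the records only up to a common rotation.

## 4 Proof of Theorem 1

For $i\neq j$, let $K_{ij}$ be the diagonal matrix whose entry $K^r_{ij}$ is $1$ if $r$ is kept in the pair $(x_i,x_j)$, and $0$ otherwise. Freeze these matrices and define the polynomial map
$$F(Y)=(y_i^TK_{ij}y_j)_{i<j}.$$
Suppose $X'$ has the same off-diagonal robust inner products as $X$, and define $K'_{ij}$ and $F'$ from $X'$ in the same way. Then $F'(X')=F(X)$.

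We use the Jacobian criterion: polynomials over $\mathbb Q$ are algebraically independent if and only if their Jacobian has full row rank at a generic point.

### 4.1 The rank of the Jacobian

**Lemma 1.** The Jacobian of $F$ at $X$ has full column rank. The same holds after deleting any one column of $X$ and all pairs containing it.

*Proof.* After a deletion, three quiet columns and one separating pair remain in each instance of the hypotheses. Since $X$ is generic, it suffices to find one point where the rank is full. Take $y_j=e_r$ for $j\in V_r$. A kernel vector $(u_{rj})$ then satisfies
$$K^s_{ij}u_{si}+K^r_{ij}u_{rj}=0\qquad(i\in V_r,\ j\in V_s,\ i\ne j).$$

Let $r=s$. The equations among three quiet columns of $V_r$ force $u_{rj}=0$ on those columns. The pairs containing one of them then give $u_{rj}=0$ on all of $V_r$.

Let $r\ne s$. One quiet column in each of $V_r$ and $V_s$ gives a constant $\alpha$ with $u_{si}=\alpha$ on $V_r$ and $u_{rj}=-\alpha$ on $V_s$. A separating pair gives $\alpha=0$. ∎

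### 4.2 Construction of a local map

**Lemma 2.** There are invertible matrices $B_1,\dots,B_N$ such that $x'_j=B_jx_j$ and
$$K'_{ij}B_j=B_i^{-T}K_{ij}\qquad(i\ne j).\tag{2}$$

*Proof.* Write $H_e=F_e(X)=F'_e(X')$ for each pair $e$. By Lemma 1, there is a set $E$ of $MN$ pairs for which the numbers $H_E=(H_e)_{e\in E}$ are algebraically independent. They lie in $\mathbb Q(X')$, so $X'$ is generic. By the Jacobian criterion, $F_E$ and $F'_E$ are local diffeomorphisms at $X$ and $X'$. Let $\Phi=(F'_E)^{-1}\circ F_E$ near $X$, so that $\Phi(X)=X'$.

Take $e\notin E$. The number $H_e$ is algebraic over $\mathbb Q(H_E)$. Clearing denominators in its minimal polynomial gives a rational polynomial $p$ with $p(H_e,H_E)=0$ and $\partial_1p(H_e,H_E)\ne0$. By genericity, both $p(F_e,F_E)$ and $p(F'_e,F'_E)$ vanish identically. The implicit function theorem shows that $F_e$ and $F_e'$ are locally the same function of $F_E$ and $F_E'$, respectively. Hence
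$$F'\circ\Phi=F\quad\text{near }X.$$

Now delete column $i$. By Lemma 1, the remaining $H_e$ have transcendence degree $M(N-1)$. So the restriction of $F'$ to the remaining columns has an injective differential at $X'$, and is locally injective. Its value at $\Phi(Y)$ does not depend on $y_i$. Therefore no column of $\Phi(Y)$ other than the $i$th depends on $y_i$.

This holds for every $i$, so $\Phi(Y)=(\phi_1(y_1),\dots,\phi_N(y_N))$, with
$$\phi_i(y_i)^TK'_{ij}\phi_j(y_j)=y_i^TK_{ij}y_j .$$
Let $B_j$ be the differential of $\phi_j$ at $x_j$. It is invertible because $\Phi$ is a local diffeomorphism. Differentiating in $y_i$, and then in $y_j$, gives
$$B_i^TK'_{ij}x'_j=K_{ij}x_j,\qquad B_i^TK'_{ij}B_j=K_{ij}.$$
The second identity is (2). Together they give $K'_{ij}(x_j'-B_jx_j)=0$ for all $i\ne j$. Each feature of $x_j'$ is kept in some pair, since otherwise the Jacobian of $F'$ would have a zero column. Thus $x_j'=B_jx_j$. ∎

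### 4.3 Identifying the permutation

For features $s,r$, put $b_j=(B_j)_{sr}$ and $c_j=(B_j^{-T})_{sr}$. The $(s,r)$ entry of (2) is
$$K'^{\,s}_{ij}\,b_j=K^r_{ij}\,c_i\qquad(i\ne j).\tag{3}$$
Let $\mathcal G_r$ and $\mathcal G'_s$ be the graphs of the pairs that keep $r$ in $X$ and $s$ in $X'$. A quiet column is adjacent to all other columns, so $\mathcal G_r$ is connected and contains a triangle. By condition 2, the graphs $\mathcal G_r$ are distinct.

Call $(s,r)$ *matched* if $b_1c_1\ne0$. Suppose $b_ic_i\neq0$ and $ij\in\mathcal G_r$. Then (3), used in both orders, gives $K'^{\,s}_{ij}=1$, $b_j=c_i$ and $c_j=b_i$. For a matched pair, connectivity therefore makes all $b_j$ and $c_j$ nonzero. Equation (3) then gives $\mathcal G'_s=\mathcal G_r$, and the triangle shows that all $b_j$ and $c_j$ equal one constant $\alpha_s$.

The entrywise product of $B_1$ and $B_1^{-T}$ has all row and column sums equal to $1$. So every $s$ and every $r$ occurs in a matched pair. Since the $\mathcal G_r$ are distinct, the matched pairs are the pairs $(s,\pi(s))$ for a permutation $\pi$.

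Finally let $r\ne\pi(s)$. Then (3) reads $K^{\pi(s)}_{ij}b_j=K^r_{ij}c_i$. The pairs containing one of three columns quiet for both features show that all $b_j$ and $c_i$ equal one constant. A separating pair shows that this constant is zero.

Hence every $B_j$ equals the same matrix $P$, with entries $\alpha_s$ at $(s,\pi(s))$ and zeros elsewhere. The matrix $P^{-T}$ has the same entries, so $\alpha_s^2=1$. Thus $X'=PX$. ∎

## 5 Proof of Theorem 2

Throughout, $M$ is large. Given the vectors $a_j$, the rows of $X$ are independent and each column is $N(0,I_M)$. Columns from different subspaces are independent. We use the standard bounds
$$\frac{c\,e^{-u^2/2}}{1+u}\le \Pr(|g|>u)\le e^{-u^2/2}\min(1,1/u),\qquad \Pr(|gg'|>u)\le e^{-u}.$$
Set $b=\sqrt{2\log N_*}$.

Call a vector *$\Gamma$-regular* if its entries are at most $\Gamma$ in absolute value, and at most $M/5$ of them are below $0.1$ in absolute value.

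**Lemma 3.** A standard Gaussian vector is $\Gamma$-regular except with probability $Me^{-\Gamma^2/2}+e^{-M/35}$. If $x,y$ are $\Gamma$-regular and $|y_r|<1/(100\Gamma)$, then $r\notin\sigma(x,y)$.

*Proof.* The first claim follows from Hoeffding's inequality, since $\Pr(|g|<0.1)\le0.08$. For the second, at least $3M/5>k$ products are at least $0.01$ in absolute value, while $|x_ry_r|<0.01$. ∎

### 5.1 The upper bound on the threshold

Assume $Ld\ge N_*\Lambda^4$. With probability $1-o(1)$, all columns are $\Gamma$-regular for $\Gamma=3\sqrt\Lambda$. Call an entry *small* if its absolute value is below $1/(100\Gamma)$. Each entry is small with probability at least $c/\sqrt\Lambda$. When all columns are regular, a small entry is never trimmed.

The *core* consists of the first $d$ points of each subspace. It has a joint density, so it is almost surely generic. We verify the conditions of Theorem 1 for the core.

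**Quiet columns.** Split the subspaces into two halves. Deal the core columns of the second half cyclically into $V_1,\dots,V_M$. Each group receives at least $Ld/(4M)\ge\Lambda^4/4$ columns. They come from distinct subspaces because $d\le M$, so they are independent. Each is small in both rows $r$ and $s$ with probability at least $c/\Lambda$. Hence condition 1 fails with probability at most $M^2e^{-c\Lambda^3}+o(1)$.

**Large entries.** Put $q=\ell+3$. Call a column $x$ a *hub for $r$* if
$$|x_r|>b,\qquad \max_{s\ne r}|x_s|\le b,\qquad \sum_{s\ne r}\Pr\nolimits_g(|x_sg|>q)\le k/4 .$$
Suppose the coordinates other than $r$ are independent standard Gaussians. Then the second condition fails with probability at most $M/(bN_*)\le1/b$. The third fails with probability at most $4Me^{-q}/k\le 1/5$, by Markov's inequality. So both hold with probability at least $1/2$.

Let $p=\Pr(|g|>b)$. Then $p\ge c/(N_*\sqrt\Lambda)$ and $dp\le1$. We claim that a given subspace has a core column with $|x_r|>b$ with probability at least $c\,dp/\Lambda^2$. There are three cases.

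- If $r$ is irrelevant, the $d$ entries are independent, and the probability is at least $dp/2$.
- If $d\le16b^4$, a single column gives probability $p\ge c\,dp/\Lambda^2$.
- Otherwise, row $r$ of $G_l$ has squared norm at least $d$ with probability at least $1/4$. Given such a row, the $d$ entries are independent. A coordinate of $\sqrt d\,a_j$ has density at least $c(1-u^2/d)^{(d-3)/2}\ge c\,e^{-u^2/2}$ for $|u|\le 2b$. So each entry exceeds $b$ in absolute value with probability at least $cp$, and the claim follows.

Given the $a_j$ and row $r$, the other coordinates of the first such column are standard Gaussian. So each subspace contains a core hub for $r$ with probability at least $cd/(N_*\Lambda^{5/2})$. The first half therefore contains a hub for every $r$, except with probability $Me^{-c\Lambda^{3/2}}$.

Hubs for different features are different columns. Put one hub for $r$ into $V_r$, and distribute the remaining core columns arbitrarily.

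**Separating pairs.** Condition on the first half. Fix $r\neq s$, the hub $x\in V_r$, and a second-half column $y\in V_s$. Consider three independent events:

- $|y_r|>q/b$;
- $y_s$ is small;
- fewer than $k$ indices $t\notin\{r,s\}$ have $|x_ty_t|>q$.

When all three occur and the columns are regular, $r$ is trimmed and $s$ is kept. The third event has probability at least $3/4$, by Markov's inequality. By (1) and $\ell\le b^2/2$, we have $e^{-q^2/2b^2}\ge cM/N_*$. So all three occur with probability at least $cM/(N_*\Lambda)$.

There are at least $N_*\Lambda^4/(4M)$ independent choices of $y$, so one succeeds except with probability $e^{-c\Lambda^3}$. Exchanging $r$ and $s$ gives a second, disjoint pair. A union bound proves condition 2.

**The remaining columns.** Let $H(X')=H(X)$. By Theorem 1, after applying a signed permutation we may assume that $X'$ and $X$ agree on the core. Let $x$ be another column of $X$, and let $x'$ be its counterpart.

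For each core column $x_j$ from a different subspace, equality of the robust inner products reads
$$\langle v_j,x_j\rangle=0,\qquad v_j=K_jx-K'_jx',$$
for the appropriate diagonal $0/1$ matrices $K_j,K_j'$. Almost surely, the coordinates of these $x_j$ are algebraically independent over $\mathbb Q(x)$. Each nonzero $v_j$ expresses one coordinate of $x_j$ in terms of its other coordinates, $x$ and $x'$. Adjoining $x'$ adds at most $M$ to the transcendence degree. Hence at most $M$ of the $v_j$ are nonzero.

Fix $r$. Each group has four columns from distinct subspaces that are small in row $r$. So at least $3M$ of our $x_j$ keep $r$ when paired with $x$, and one of them has $v_j=0$. Since $x_r\ne0$ almost surely, this forces $x'_r=x_r$. Part (a) follows. ∎

### 5.2 The lower bound on the threshold

Assume $N\le N_*/(\rho^2\log^2M)$. Almost surely $X_A$ has rank $R=\min(D,Ld)$. Its orbit $\mathcal O=\{QX_A:Q\in O(D)\}$ is an analytic manifold of dimension
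$$RD-R(R+1)/2\ge R(D-1)/2 .$$
Given $\mathcal O$ and the irrelevant features, $X_A$ is uniform on $\mathcal O$. So, almost surely, every map in a fixed finite family of polynomial maps on $\mathcal O$ has constant rank near $X_A$. There are almost surely no ties, so the trimmed sets are also constant near $X$.

By the constant rank theorem, it suffices to find a map in such a family that has rank less than $\dim\mathcal O$ and whose level set preserves $H$ near $X$.

If $N\le M/(8\rho)$, use $H$ itself with the trimmed sets frozen. Its rank is at most $N^2$, which is less than $N(D-1)/(2\rho)\le\dim\mathcal O$.

Now let $N>M/(8\rho)$. Then $R\ge M/(8\rho^2)$ and $N_*\ge M(\log^2M)/8$. By (1), the latter gives $\ell\ge2\sqrt{\log M}$. Put $q=\ell-3\log\log M>0$.

Given the $a_j$, the true coordinates of any two columns, possibly equal, are independent copies of $(g,\ tg+\sqrt{1-t^2}\,g')$ for some $t\in[-1,1]$. Since $|t|+\sqrt{1-t^2}\ge1$, each product exceeds $q$ in absolute value with probability at least
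$$\Pr(g>\sqrt q)^2\ge c\,(k/M)\log^2M .$$
We apply Chernoff's bound and a union bound over $N^2\le M^3$ pairs. With probability $1-o(1)$, every trimmed product then exceeds $q$ in absolute value.

Let $A_r$ be the set of columns occurring in some pair that trims $r$. Rotations preserve the ordinary Gram matrix. So a nearby rotation preserves $H$ if it fixes the entries $x_{rj}$ with $r\le D$ and $j\in A_r$. Every row of $QX_A$ lies in the row space of $X_A$. The map that reads off these entries therefore has rank at most $\sum_{r\le D}\min(|A_r|,R)$.

A given row contains an entry above $b$ in absolute value with probability at most $N/N_*$. In any other row, $j\in A_r$ implies $|x_{rj}|>q/b$. By (1),
$$\Pr(|g|>q/b)\le e^{-q^2/2b^2}\le (M/N_*)\log^{3/2}M .$$
On the event that all trimmed products exceed $q$, the rank is thus bounded by a random variable with mean at most
$$DR\,\frac N{N_*}+DN\,\frac{M}{N_*}\log^{3/2}M\le\frac{9DR}{\sqrt{\log M}} .$$
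By Markov's inequality, the rank is less than $\dim\mathcal O$ with probability $1-o(1)$. This proves part (b). ∎

## 6 Proof of Theorem 3

Let $m=\lceil(M/\varepsilon)^{C_0/3}\rceil$ and $\delta=M^{-3}$. Define the odd $1$-Lipschitz function
$$\psi(u)=\operatorname{sgn}(u)\max\{0,\min(|u|,\delta-|u|)\}.$$
The algorithm has three steps.

1. Choose $2m$ distinct columns $y_1,\dots,y_m,z_1,\dots,z_m$ at random. Compute the top $M$ left singular vectors of $(h(y_i,z_j))_{i,j}$. Multiply them by $\sqrt m$, and call the rows of the resulting matrix $\hat f_i\in\mathbb R^M$.
2. Compress the map $W\mapsto \frac1m\sum_i(\hat f_i^TW\hat f_i)\hat f_i\hat f_i^T$ to the traceless symmetric matrices. Draw a standard Gaussian element from the span of its $M-1$ lowest eigenvectors. Rewrite each $\hat f_i$ in an orthonormal eigenbasis of that matrix.
3. For each column $x$ and each $r$, compute $S_r(x)=\frac1m\sum_ih(x,y_i)\,\psi(\hat f_{ir})$. Output $S_r(x)$ divided by the root mean square of $S_r(z_1),\dots,S_r(z_m)$.

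Taking $c_0$ small also makes $M$ large. We write $O^*(u)$ for a quantity bounded by $M^Cu$, with $C$ independent of $C_0$. We call a vector *regular* if it is $\sqrt M$-regular.

### 6.1 The spectrum of the robust inner product

Let $\gamma=N(0,I_M)$, and let $\mathcal H$ be the integral operator on $L^2(\gamma)$ with kernel $h$.

**Lemma 4.** For small enough $c_0$, the top eigenvalue $\lambda$ of $\mathcal H$ is at least $3/4$ and has multiplicity $M$. All other eigenvalues have modulus at most $1/4$. The top eigenspace has an orthonormal basis
$$f_r(x)=x_r(1-w_r(x))/\nu,\qquad \nu\in[3/4,1].$$
Here $w_r\in[0,1]$ depends only on the absolute values of the coordinates, and permuting the coordinates permutes the $f_r$. Moreover,
$$a:=\mathbb Ef_1^4-3\,\mathbb Ef_1^2f_2^2\le-1/M .$$

*Proof.* The trimmed set depends only on absolute values. So $\mathcal H$ preserves each of the $M$ orthogonal spaces of functions $x_r\varphi(|x_1|,\dots,|x_M|)$, and vanishes on their orthogonal complement. By symmetry it suffices to treat $r=1$.

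Let $t(x,y)=\mathbf 1\{1\in\sigma(x,y)\}$, and let $d\mu=x_1^2\,d\gamma$, a probability measure. Then $\mathcal H$ acts on $\varphi\in L^2(\mu)$ with kernel $1-t$. Put
$$p(x)=\int t(x,y)\,d\mu(y),\qquad \theta=\int p\,d\mu=\mathbb E[x_1^2y_1^2t].$$
We have $\mathbb Et=k/M$, and $t$ increases with $|x_1y_1|$. Chebyshev's association inequality and Cauchy–Schwarz give $k/M\le\theta\le3\sqrt{k/M}$.

The kernel $1-t$ has squared Hilbert–Schmidt norm $1-\theta$. Its quadratic form at the constant function is also $1-\theta$. Hence $1-\theta\le\lambda\le1-\theta/2$, and the other eigenvalues have modulus at most $\sqrt\theta$.

The kernel is nonnegative, so the top eigenfunction $\varphi$ can be taken nonnegative, with $\int\varphi\,d\mu=1$. It is unique, hence symmetric in $x_2,\dots,x_M$. Set $w_1(x)=\int t(x,y)\varphi(y)\,d\mu(y)$. Then $\lambda\varphi=1-w_1$, and consequently
$$0\le w_1\le\min(1,p/\lambda),\qquad \int w_1\,d\mu=1-\lambda\ge\theta/2. \tag{4}$$
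The $L^2(\mu)$ norm $\nu$ of $1-w_1$ lies in $[\lambda,1]$.

It remains to bound $a$. From $(1-w_1)^4\le1-w_1$ and $(1-w_1)^2(1-w_2)^2\ge1-2w_1-2w_2$, we get
$$\nu^4a\le-\mathbb E[x_1^4w_1]+12\,\mathbb E[x_1^2x_2^2w_1].\tag{5}$$
The function $p$ decreases in $|x_2|$. By (4) and association, the last term is at most $12\theta/\lambda\le16\theta$.

For the first term, let $G(u)=\Pr(|gg'|>u)\ge ce^{-2u}$. Then
$$\mathbb E\big[x_1^2y_1^2;\ |x_1y_1|>u,\ |x_1|\le10\big]\le Ce^{-u^2/400}\le C\,G(u)^2 .$$
Let $U$ be the $k$th largest absolute value among the other $M-1$ products. Then $t=\mathbf 1\{|x_1y_1|>U\}$, and $G(U)$ has the Beta$(k,M-k)$ law. Its second moment is at most $2(k/M)^2$. By (4), for small $c_0$,
$$\int_{|x_1|\le10}w_1\,d\mu\le C(k/M)^2\le\theta/4 .$$
So $\mathbb E[x_1^4w_1]\ge100(\theta/2-\theta/4)=25\theta$. Now (5) gives $\nu^4a\le-9\theta\le-1/M$. ∎

### 6.2 Bounding the error of the first two steps

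The sampled columns come from distinct subspaces except with probability $2m^2/L=O(1/M)$. Given this, they are independent with law $\gamma$. All $N$ columns are regular except with probability $Ne^{-cM}$. Each of the remaining estimates fails with probability $O(1/M)$.

Define $\Psi:\mathbb R^m\to L^2(\gamma)$ by $\Psi e_i=h(y_i,\cdot)/\sqrt m$, and let $T=(h(y_i,z_j)/m)_{i,j}$. The operator $\Psi\Psi^*$ is an average of $m$ independent operators with mean $\mathcal H^2$. Given the $y_i$, each entry of $TT^T$ is an independent average whose mean is the corresponding entry of $\Psi^*\Psi$.

Since $|h(x,y)|\le\|x\|\|y\|$, variance calculations and Chebyshev's inequality give
$$\|\Psi\Psi^*-\mathcal H^2\|_{HS}+\|TT^T-\Psi^*\Psi\|_F=O^*(m^{-1/2}).$$
The operators $\Psi\Psi^*$ and $\Psi^*\Psi$ have the same nonzero spectrum. So $TT^T$ has $M$ eigenvalues near $\lambda^2$, separated from the rest by a constant gap.

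The vectors $v_r=\Psi^*f_r/\lambda=(f_r(y_i))_i/\sqrt m$ satisfy
$$TT^Tv_r=\lambda^2v_r+O^*(m^{-1/2}),\qquad \langle v_r,v_s\rangle=\mathbf 1\{r=s\}+O^*(m^{-1/2}).$$
Write $f=(f_1,\dots,f_M)^T$. It follows that, after Step 1, some orthogonal matrix $Q$ satisfies
$$\sum_i\|\hat f_i-Qf(y_i)\|^2=O^*(1).\tag{6}$$
In particular, every $\|\hat f_i\|$ is $O^*(1)$.

By parity and permutation symmetry, for traceless symmetric $W$,
$$\mathbb E[(f^TWf)ff^T]=2\,\mathbb E[f_1^2f_2^2]\,W+a\operatorname{Diag}(W).$$
By Lemma 4, the lowest eigenspace of this map consists of the traceless diagonal matrices, and the gap is at least $1/M$. By (6) and Chebyshev's inequality, the map in Step 2 is within $O^*(m^{-1/2})$ of its conjugate by $Q$.

By the Davis–Kahan theorem, the random matrix of Step 2 is within $O^*(m^{-1/2})$ of $QZQ^T$, where $Z$ is a standard Gaussian traceless diagonal matrix. The differences of the diagonal entries of $Z$ are $N(0,2)$. They all exceed $M^{-3}$ in absolute value with probability $1-O(1/M)$. A second application of Davis–Kahan shows that, after Step 2, (6) holds with a signed permutation $P$ in place of $Q$.

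Since $\psi$ is odd, we may assume $P=I$.

### 6.3 Recovering the entries

Put $\eta=1/(200\sqrt M)$. We first show that, for regular $y$,
$$|f_r(y)|\le\delta\quad\Longrightarrow\quad|y_r|\le\eta.\tag{7}$$
Take $r=1$, and let $\mathcal Z$ be the set of regular $z$ with $|z_1|\le\eta$. Irregular vectors have $\gamma$- and $\mu$-measure at most $e^{-cM}$. Hence $\mu(\mathcal Z)\ge c\eta^3$.

For $z\in\mathcal Z$, Lemma 3 gives $p(z)\le e^{-cM}$. By (4), $\varphi(z)\ge1-w_1(z)\ge1/2$. Lemma 3 also gives $t(y,z)=0$ for every regular $y$. Therefore
$$1-w_1(y)=\int(1-t(y,z))\varphi(z)\,d\mu(z)\ge cM^{-3/2},$$
which implies (7).

Now fix a regular column $x$, and let $y\sim\gamma$. In $\mathbb E[h(x,y)\psi(f_r(y))]$, the term of each feature $s\ne r$ vanishes because it is odd in $y_s$. By (7) and Lemma 3, feature $r$ is kept whenever $y$ is regular and $\psi(f_r(y))\ne0$. Thus
$$\mathbb E[h(x,y)\psi(f_r(y))]=\kappa x_r+O^*(e^{-cM}),\qquad\kappa=\mathbb E[y_r\psi(f_r(y))].$$
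The integrand defining $\kappa$ is nonnegative. For regular $y$ with $\delta/8\le|y_r|\le\delta/4$, we have $\delta/16\le|f_r(y)|\le\delta/2$. Hence $\kappa\ge c\delta^3=cM^{-9}$.

All but at most one of the $y_i$ are independent of $x$, and a single term contributes $O^*(1/m)$. The variables $h(x,y_i)\psi(f_r(y_i))$ have sub-Gaussian norm $O^*(1)$. We take a union bound over all columns and features, using $\log N\le\sqrt M$. We then replace $f(y_i)$ by $\hat f_i$, using (6) and the Lipschitz property of $\psi$. Since $m\le N\le e^{\sqrt M}$, the term $e^{-cM}$ is negligible. We obtain
$$S_r(x)=\kappa x_r+O^*(m^{-1/2})$$
simultaneously for all $x$ and $r$.

The mean square of the $r$th coordinates of $z_1,\dots,z_m$ is $1+O^*(m^{-1/2})$. So the output has entrywise error $O^*(m^{-1/2})$, which is at most $\varepsilon$ when $C_0$ is large enough.

Finally, an entrywise perturbation of $H(X)$ of size $(\varepsilon/M)^{C_0}\le m^{-1/2}$ changes $T$ by at most $m^{-1/2}$ in Frobenius norm. It adds at most $m^{-1/2}$ to each sum in Step 3. The same estimates therefore apply. The running time is $N\cdot\mathrm{poly}(m,M)$. ∎

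## 7 Conclusion

The robust inner product limits the influence of irrelevant features on each number it produces. In the random model above the threshold $N_*$, these numbers together still determine all the features. Our threshold is determined up to logarithmic factors when $\rho$ is bounded, and it concerns exact observations. Our algorithm needs a much larger polynomial number of subspaces. Efficient reconstruction near $N_*$ remains open.
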